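# Spherical Rigidity and Volume Lower Bounds for Conformal Prediction via the Expected Local Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal sets based on the expected local radius (ELR) are known to be asymptotically conditionally valid. We ask when they can also have minimum volume. For Euclidean responses with a finite mean, and for responses supported in a hemisphere, we prove a rigidity theorem. At any fixed locality level $\beta$, a density with connected support and no plateau has minimum-volume ELR sets at all coverage levels if and only if it is a decreasing function of the distance to a point. No continuity is assumed. For nonspherical Gaussian and Student laws, volume is lost at every coverage level, by a factor that grows without bound with the eccentricity. For smooth densities on $\mathbb R^k$, we find the leading term of the excess volume as $\beta\to0$. Over an interval of regular density levels, only three regimes occur: order $\beta^{4/k}$, order $\beta^{8/k}$, or exactly zero. The last occurs precisely for congruent radial profiles and for solutions of a linear Helmholtz equation. In particular, mixtures of isotropic Laplace laws are multimodal examples with no loss at high coverage.

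**Keywords:** Conformal prediction, Distance to a measure, Highest density region, Moving planes, Rigidity

## 1 Introduction

Conformal prediction turns any nonconformity score into a prediction set with guaranteed marginal coverage (Vovk et al., 2005). Since coverage holds for every score, scores are compared by conditional coverage and by size. When the response has a density $f$, the smallest set with a given coverage is a highest density region,
$$
\{\omega: f(\omega)\ge\lambda\}, \tag{1}
$$
up to ties. Conformal methods built on density estimates approach (1) under regularity conditions (Lei et al., 2013; Izbicki et al., 2022), and Ohn (2026) develops a minimax theory for them.

Qiu, Yao and Yu (2026) proposed a score that needs no density estimate. Their expected local radius (ELR) is the mean distance from a candidate to the nearest fraction $\beta$ of the response law. It is the $L^1$ form of the distance to a measure (Chazal et al., 2011; Brécheteau, 2019). They prove uniform consistency and asymptotic conditional validity for fixed $\beta$, and use $\beta\in[0.1,0.25]$ in practice. They also show that the rescaled ELR tends to a power of the density as $\beta\to0$, but give no guarantee on size. Related regions based on a fixed mass or a fixed window are studied by Cholaquidis et al. (2026) and Molchanov and Nagy (2026). We know of no earlier characterization of the laws for which ELR sets coincide with (1).

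The closest results come from geometric analysis. The method of moving planes (Alexandrov, 1962; Gidas et al., 1979) was adapted to integral equations by Chen et al. (2006). Bucur and Fragalà (2023) use it for sets whose intersection with a ball of fixed radius has constant volume along the boundary. Under a nondegeneracy condition, such sets are unions of equal balls. Carrillo et al. (2019) prove radial symmetry for stationary states of aggregation–diffusion equations. These nonlocal results concern a fixed symmetric kernel. The radius used by ELR depends on the candidate and on the unknown law, so one point can influence another without being influenced by it. The radius also grows linearly at infinity, and the relation between density and score can be any monotone function.

We make three contributions. First, we prove that optimality at all coverage levels, for a single $\beta$, forces spherical symmetry unless the law splits into separate pieces. Asymptotic optimality therefore cannot be added to the guarantees of Qiu et al. (2026) for any skewed, anisotropic or multimodal real-analytic density on $\mathbb R^k$.

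Second, for a large elliptical family we show that optimality at a single coverage level already forces spherical symmetry. We determine the volume ratio up to constants.

Third, we determine how much is gained by letting $\beta\to0$. The first correction is the Laplacian bias familiar from nearest neighbor density estimation (Mack and Rosenblatt, 1979). We show that if this correction and the next are both constant on density contours, the loss vanishes identically. The resulting alternative parallels one for heat flows with invariant level surfaces (Sakaguchi, 1999).

Section 2 defines the excess volume. Sections 3 and 4 treat fixed and vanishing $\beta$. Section 5 gives examples showing that the hypotheses are needed, and Section 6 concludes. All proofs are in the supplementary material that follows.

## 2 Expected local radius and excess volume

Let $(\Omega,d)$ be $\mathbb R^k$ or the unit sphere $\mathbb S^k$ with geodesic distance, where $k\ge1$. Write $B(\omega,r)$ for an open ball and $V_k$ for the volume of the unit ball in $\mathbb R^k$. Let $Y$ have law $P$. In regression, $P$ is the conditional law at a fixed covariate value.

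**Assumption 1** (Response law). $P$ has a density $f$ with respect to volume. If $\Omega=\mathbb R^k$, then $\mathbb E|Y|<\infty$. If $\Omega=\mathbb S^k$, then $P$ is supported in a closed hemisphere.

The Euclidean case includes positive-definite matrices with the log-Cholesky metric. The spherical case includes square-root transformed compositions. These are the two response types in the applications of Qiu et al. (2026).

Let $F(\omega,r)=P\{B(\omega,r)\}$, and let $Q(\omega,\cdot)$ be its quantile function. For $\beta\in(0,1)$, put
$$
R(\omega)=R_\beta(\omega)=\frac1\beta\int_0^\beta Q(\omega,\tau)\,d\tau,\qquad t(\omega)=Q(\omega,\beta).
$$
We use three standard representations (compare Rockafellar and Uryasev, 2000; Chazal et al., 2011):
$$
\begin{aligned}
\beta R(\omega)&=\int_0^\infty\{\beta-F(\omega,r)\}_+\,dr\\
&=\max_{t\ge0}\Big\{\beta t-\int\{t-d(\omega,y)\}_+f(y)\,dy\Big\}
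=\min_{P(A)=\beta}\int_A d(\omega,y)f(y)\,dy .
\end{aligned}\tag{2}
$$
The extrema are attained at $t(\omega)$ and at $B(\omega,t(\omega))$. Both $R$ and $t$ are 1-Lipschitz.

For $\alpha\in(0,1)$, let $z_\alpha$ be the lower $(1-\alpha)$-quantile of $R(Y)$. The oracle ELR set, randomized at ties, contains $\omega$ with probability
$$
\phi_\alpha(\omega)=\mathbb I\{R(\omega)<z_\alpha\}+\gamma\,\mathbb I\{R(\omega)=z_\alpha\}.
$$
Here $\gamma\in[0,1]$ is the smallest value giving coverage $1-\alpha$. Its expected volume is $L_\beta(\alpha)=\int\phi_\alpha$. Let $L^*(\alpha)$ be the minimum volume of a set of probability $1-\alpha$, and define the *excess volume*
$$
\mathcal E_\beta(\alpha)=L_\beta(\alpha)-L^*(\alpha)\ge0 .
$$
We call $f$ *efficient* at level $\beta$ if $\mathcal E_\beta(\alpha)=0$ for every $\alpha\in(0,1)$.

**Proposition 1** (Efficiency via ranks). *The density $f$ is efficient if and only if there is a set $G$, with complement of volume zero, such that*
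$$
\omega,\omega'\in G,\quad f(\omega)>f(\omega')\quad\Longrightarrow\quad R(\omega)<R(\omega'). \tag{3}
$$
*Otherwise $\mathcal E_\beta$ is positive on a nonempty open interval.*

The excess volume is also a lower bound for the loss of estimated sets.

**Proposition 2** (Estimated sets). *Suppose $R(Y)$ has no atoms and $\sup_\omega|\hat R_n(\omega)-R(\omega)|=o_p(1)$. Let $\hat C_n$ be a strict or nonstrict sublevel set of $\hat R_n$ with $P(\hat C_n)\ge1-\alpha-o_p(1)$. Then*
$$
\operatorname{vol}(\hat C_n)\ge L^*(\alpha)+\mathcal E_\beta(\alpha)-o_p(1).
$$

The sets of Qiu et al. (2026) are sublevel sets of an estimated ELR, and their Theorem 7 gives the uniform convergence. The condition on $P(\hat C_n)$ is asymptotic validity given the covariate and the data. A positive excess volume therefore persists however large the sample and however the score is calibrated.

## 3 Lower bounds at a fixed locality level

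### 3.1 Spherical rigidity

Call $f$ *spherical* if it agrees almost everywhere with a nonincreasing function of $d(\cdot,o)$ for some $o\in\Omega$. Let $\Gamma$ be the closed set of points having no neighborhood on which $f$ is almost everywhere constant. A *plateau* is a ball on which $f$ is almost everywhere equal to a positive constant. If there is no plateau, $\Gamma$ is the support of $P$. For the uniform law on a smooth domain, $\Gamma$ is the boundary.

**Theorem 3** (Spherical rigidity). *Suppose Assumption 1 holds, and fix $\beta\in(0,1)$.*

1. *Every spherical density is efficient.*
2. *If $f$ is efficient and $\Gamma$ is connected, then $f$ is spherical.*
3. *If $f$ is efficient, has no plateau and is not spherical, then its support is compact. Moreover, at least two connected components of the support are balls of probability at least $\beta$ on which $f$ is spherical.*

Theorem 3 allows discontinuous and unbounded densities. Part 2 applies to every Gaussian mixture, including the bimodal laws in Setting 2 of Qiu et al. (2026). It also shows that the uniform law on a convex body in dimension $k\ge2$ is efficient only if the body is a ball. By part 3, an efficient multimodal density without plateaus must contain spherical clusters isolated by regions of zero density. For $\beta>1/2$ there is no such density.

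### 3.2 A single coverage level

Theorem 3 gives an interval of coverage levels at which volume is lost. For common elliptical laws, it is lost at all of them.

**Theorem 4** (Elliptical laws). *Let $Y=\mu+\Sigma^{1/2}Z$ in $\mathbb R^k$. Suppose $Z$ has a finite mean and density $g(|z|^2)$, with $g$ strictly convex on $(0,\infty)$. Let $\sigma_1^2\ge\dots\ge\sigma_k^2>0$ be the eigenvalues of $\Sigma$. For every $\alpha,\beta\in(0,1)$, we have $\mathcal E_\beta(\alpha)=0$ if and only if $\sigma_1=\sigma_k$. Moreover,*
$$
c\prod_{i=1}^k\frac{\sigma_1}{\sigma_i}\ \le\ \frac{L_\beta(\alpha)}{L^*(\alpha)}\ \le\ C\prod_{i=1}^k\frac{\sigma_1}{\sigma_i},
$$
*where $c,C>0$ depend only on $k,g,\alpha$ and $\beta$.*

The convexity condition holds for Gaussian scale mixtures, including Student laws. Up to constants, the ELR set has the volume of a centered ball with the same coverage, however thin the optimal ellipsoid is. The proof uses a comparison of probabilities of ellipsoids of the kind studied for normal laws by Mathew and Nordström (1997).

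## 4 Lower bounds for vanishing locality

In this section, $f\in C^\infty(\mathbb R^k)$ tends to zero at infinity. Let $I\subset(0,\max f)$ be an open interval containing no critical value of $f$. For $\lambda\in I$ and $j=1,2$, put
$$
\alpha_\lambda=\mathbb P\{f(Y)<\lambda\},\qquad
D_j(\lambda)=\min_{m\in\mathbb R}\int_{\{f=\lambda\}}\frac{(\Delta^jf-m)^2}{|\nabla f|}\,d\mathcal H^{k-1}.
$$
Thus $D_j(\lambda)=0$ exactly when $\Delta^jf$ is constant on the contour $\{f=\lambda\}$. Set
$$
\kappa_1=\frac{k+1}{2(k+2)(k+3)},\qquad \kappa_2=\frac{k+1}{8(k+2)(k+4)(k+5)}.
$$

**Theorem 5** (Three regimes). *For each $\lambda\in I$, as $\beta\to0$, the expansion*
$$
\mathcal E_\beta(\alpha_\lambda)=\frac{\kappa_j^2D_j(\lambda)}{2\lambda}\Big(\frac{\beta}{V_k\lambda}\Big)^{4j/k}+o(\beta^{4j/k}) \tag{4}
$$
*holds with $j=1$. If $D_1\equiv0$ on $I$, it also holds with $j=2$. Both $D_1$ and $D_2$ vanish on $I$ if and only if at least one of the following holds:*

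*(a) $\Delta f=af+b$ on $f^{-1}(I)$ for some constants $a,b$.*

*(b) On the $i$th connected component of $f^{-1}(I)$, we have $f(y)=p(|y-o_i|)$, where $p$ is strictly decreasing and does not depend on $i$.*

*In these cases, for each $\lambda\in I$, we have $\mathcal E_\beta(\alpha_\lambda)=0$ for all sufficiently small $\beta$.*

Additional smoothness therefore does not improve the order $\beta^{4/k}$. Further, a loss of $o(\beta^{8/k})$ throughout $I$ is possible only when the loss is eventually zero. Near full coverage, the exceptional laws have a simple description.

**Corollary 6** (High coverage). *Suppose also that $f>0$ and that its critical points form a bounded set. The following are equivalent.*

1. *There are $\alpha_0,\beta_0>0$ such that $\mathcal E_\beta(\alpha)=0$ whenever $\alpha\le\alpha_0$ and $\beta\le\beta_0$.*
2. *Outside some ball, $f$ is a decreasing function of the distance to a point, or satisfies $\Delta f=af$ for some $a>0$.*

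## 5 Examples

Three examples mark the limits of Theorem 3. They are verified in Section S.6.

**Setting 1** (Laplace mixtures). Let $k\ge2$, and let $\ell$ be the Laplace density with characteristic function $(1+|\xi|^2)^{-1}$. Let $f$ be any finite mixture of translates of $\ell$. For every $\varepsilon>0$ there is $\beta_0>0$ such that
$$
\mathcal E_\beta(\alpha)=0\qquad\text{for all }\alpha\le1-\varepsilon\text{ and }\beta\le\beta_0 .
$$
The centers and weights are arbitrary. The loss guaranteed by Theorem 3 can thus be confined to coverage levels below $\varepsilon$.

**Setting 2** (Separated clusters). Let $f_1$ be spherical about the origin and supported in the unit ball of $\mathbb R^k$. If $|v|\ge4$, then $\{f_1(\cdot-v)+f_1(\cdot+v)\}/2$ is efficient for every $\beta\le1/2$. Connectedness is therefore needed in part 2, and the threshold $1/2$ implied by part 3 is sharp.

**Setting 3** (The whole sphere). Every density of the form $f(y)=y^\top Ay$ on $\mathbb S^k$ is efficient for every $\beta\le1/2$. Such a density is spherical only if it is constant, so the hemisphere condition cannot be dropped.

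## 6 Discussion

ELR sets can follow several modes while retaining conditional validity, but at a fixed locality level they rarely have minimum volume. Among laws with connected support and no plateau, optimality at all coverage levels holds exactly for spherical laws. Decreasing $\beta$ reduces the loss at the rates in Theorem 5, which are slow when $k$ is large.

Two questions remain. We do not classify all efficient laws with disconnected $\Gamma$. In particular, part 3 of Theorem 3 does not assert that every component is spherical. We also give no explicit bound on the loss in terms of the distance from spherical symmetry, outside the elliptical family.

## Supplementary material

### S.1 Proofs of Propositions 1 and 2

Let $\lambda>0$ satisfy $P(f>\lambda)\le1-\alpha\le P(f\ge\lambda)$. For any $0\le\phi\le1$ with $\int\phi f=1-\alpha$,
$$
\lambda\int\phi=1-\alpha-\int(f-\lambda)_++\int\{(1-\phi)(f-\lambda)_++\phi(\lambda-f)_+\}.
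$$
The last integral vanishes for a highest density region. This gives the Neyman–Pearson identity
$$
\lambda\,\mathcal E_\beta(\alpha)=\int\{(1-\phi_\alpha)(f-\lambda)_++\phi_\alpha(\lambda-f)_+\}. \tag{S.1}
$$

*Proof of Proposition 1.* Suppose $f$ is efficient. For rational $\lambda>0$ with $0<P(f>\lambda)<1$, choose $1-\alpha=P(f>\lambda)$. By (S.1) and the coverage constraint, $\phi_\alpha=\mathbb I\{f>\lambda\}$ almost everywhere. Also, each $\phi_\alpha$ vanishes almost everywhere on $\{f=0\}$, while $\phi_{1/n}\uparrow1$ almost everywhere on $\{f>0\}$. After removing countably many null sets, $f(\omega)>f(\omega')$ therefore implies $\phi_\alpha(\omega)>\phi_\alpha(\omega')$ for some $\alpha$. Since $\phi_\alpha$ is a nonincreasing function of $R$, (3) follows.

Conversely, assume (3). If $\phi_\alpha(\omega)>0$ and $\phi_\alpha(\omega')<1$, then $R(\omega)\le R(\omega')$, so $f(\omega)\ge f(\omega')$ for points of $G$. Hence some $\lambda$ satisfies $f\ge\lambda$ on $G\cap\{\phi_\alpha>0\}$ and $f\le\lambda$ on $G\cap\{\phi_\alpha<1\}$. It is positive because $\alpha>0$, and (S.1) gives $\mathcal E_\beta(\alpha)=0$.

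Finally, $L_\beta$ is nonincreasing, and $L^*$ is convex and hence continuous. If $\mathcal E_\beta(\alpha)>0$, the same therefore holds just to the left of $\alpha$. ∎

*Proof of Proposition 2.* Take $z<z'<z_\alpha$. Suppose $\sup|\hat R_n-R|<(z'-z)/2$ and $\hat C_n$ omits a point of $\{R\le z\}$. Then $\hat C_n\subset\{R\le z'\}$, a fixed set of probability less than $1-\alpha$. So $\hat C_n\supset\{R\le z\}$ with probability tending to one. As $z\uparrow z_\alpha$, the volume of this set tends to $L_\beta(\alpha)$, since $\gamma=0$. ∎

### S.2 A reflection inequality

In Sections S.2 and S.3 we also allow $\beta=1$ when the support is bounded. We take $G$ to consist of Lebesgue points of $f$.

Absolute continuity gives $t_*:=\inf_\omega t(\omega)>0$. In $\mathbb R^k$, the function $t(\omega)-|\omega|$ is bounded. Indeed, its absolute value is at most $M$ if $B(0,M)$ has probability greater than $\max(\beta,1-\beta)$, or contains the support. Also, by (2),
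$$
|\omega|-\mathbb E|Y|/\beta\le R(\omega)\le|\omega|+\mathbb E|Y|/\beta. \tag{S.2}
$$

A *half-space* is a set $H=\{y\in\Omega:h(y)>0\}$, where $h(y)=\langle y,\nu\rangle-c$ and $|\nu|=1$. On the sphere we require $c=0$. Half-spaces converge when $(\nu,c)$ does. The reflection $y^H=y-2h(y)\nu$ is an isometry of $\Omega$, and
$$
|\omega^H-y|^2-|\omega-y|^2=4h(\omega)h(y). \tag{S.3}
$$
Put $b_H(y)=\{f(y^H)-f(y)\}\mathbb I\{y\in H\}$. The map $H\mapsto b_H$ is continuous into $L^1$. Call $H$ *dominated* if $b_H\ge0$ almost everywhere. Say that $f$ is *$H$-symmetric on $A$* if $f(y)=f(y^H)$ for almost every $y\in A$.

**Lemma S.1.** *For $\omega,y\in H$, let*
$$
K_H(\omega,y)=\min\big[d(\omega^H,y)-d(\omega,y),\ \{t(\omega^H)-d(\omega,y)\}_+\big]\ge0 .
$$
*Then*
$$
\beta\{R(\omega)-R(\omega^H)\}\ge\int_HK_H(\omega,y)\,b_H(y)\,dy. \tag{S.4}
$$
*If $H$ is dominated, then $R(\omega)\ge R(\omega^H)$. In that case, equality implies that $t(\omega)=t(\omega^H)$ and that $f$ is $H$-symmetric on $B(\omega,t(\omega))$.*

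*Proof.* Use $t=t(\omega^H)$ in the maximum in (2) at both points. The left side of (S.4) is then at least
$$
\int\big[\{t-d(\omega^H,y)\}_+-\{t-d(\omega,y)\}_+\big]f(y)\,dy .
$$
The bracket changes sign under reflection and equals $-K_H$ on $H$. This proves (S.4).

The kernel is positive on $H\cap B(\omega,t)$. If $H$ is dominated and $R(\omega)=R(\omega^H)$, then $f$ is $H$-symmetric on that set. The part of $B(\omega,t)$ outside $\overline H$ reflects into it, so $f$ is $H$-symmetric on the whole ball. Thus $F(\omega,r)=F(\omega^H,r)$ for $r\le t$, which gives $t(\omega)=t$. ∎

We also need a bound that is uniform for distant candidates. In $\mathbb R^k$, (S.3) and the triangle inequality give $|\omega^H-y|-|\omega-y|\le2h(\omega)\min\{1,h(y)/|\omega-y|\}$ for $\omega,y\in H$. Since $|\omega|\le|y|+|\omega-y|$,
$$
\frac{1+|\omega|}{h(\omega)}\big(|\omega^H-y|-|\omega-y|\big)\le2\{1+|y|+h(y)\}. \tag{S.5}
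$$
On the sphere, for $\omega,y\in H$,
$$
|\omega^H-y|-|\omega-y|\le d(\omega^H,y)-d(\omega,y)\le\pi h(\omega). \tag{S.6}
$$

### S.3 Proof of Theorem 3

*Part 1.* Let $f$ be a nonincreasing function of $d(\cdot,o)$. Every half-space with $h(o)<0$ is dominated. Take Lebesgue points with $f(\omega')>f(\omega)$, and let $H\ni\omega$ be the half-space with $\omega^H=\omega'$. Since $\omega'$ is closer to $o$, we have $h(o)<0$. Lemma S.1 gives $R(\omega')\le R(\omega)$, and equality would force $f(\omega')=f(\omega)$. So (3) holds.

For the other parts, call $Z\subset\Gamma$ *self-contained* if $\Gamma\cap B(\omega,t(\omega))\subset Z$ for every $\omega\in Z$. Since $t\ge t_*$, such a set is open and closed in $\Gamma$. Intersections of self-contained sets are self-contained. Let $Z_0$ be the intersection of all the nonempty ones.

**Lemma S.2.** *Under Assumption 1, if (3) holds and $Z_0\ne\emptyset$, then $f$ is spherical.*

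*Proof.* Put $U=\bigcup_{\omega\in Z_0}B(\omega,t(\omega))$, and let $m=\mathbb E(Y\mid Y\in U)$ be the mean in the ambient Euclidean space. In $\mathbb R^k$, set $o=m$. On the sphere, Assumption 1 gives $m\neq0$, and we set $o=m/|m|$. We show that every half-space with $h(o)<0$ is dominated.

In Steps 1–3, let $H$ be a dominated half-space that is a limit of half-spaces $H_n$ that are not dominated. Define
$$
Z=\{\omega\in\Gamma: f\text{ is $H$-symmetric on a neighborhood of }\omega\}.
$$
This set is invariant under the reflection.

*Step 1: $Z$ is nonempty.* Choose $\omega_n\in H_n$ such that $\omega_n$ and $\omega_n'=\omega_n^{H_n}$ lie in $G$ and $f(\omega_n)>f(\omega_n')$. By (3), $R(\omega_n)<R(\omega_n')$. Write $b_n=b_{H_n}$ and
$$
\widetilde K_n(y)=\frac{1+|\omega_n|}{h_n(\omega_n)}\,K_{H_n}(\omega_n,y)\,\mathbb I\{y\in H_n\}.
$$
By (S.4), $\int\widetilde K_nb_n^+\le\int\widetilde K_nb_n^-$. Along a subsequence, $b_n\to b_H\ge0$ almost everywhere. We have $b_n^-\le f$, and $\widetilde K_n\le C(1+|y|)$ by (S.5) or (S.6). Dominated convergence gives $\int\widetilde K_nb_n^-\to0$. By Fatou's lemma, along this or any further subsequence,
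$$
b_H=0\quad\text{almost everywhere on }\{\liminf\widetilde K_n>0\}. \tag{S.7}
$$

Suppose first that $\omega_n\to\omega\in\overline H$ along a subsequence. Fix $y\in H\cap B(\omega,t_*)$. By (S.3), and (S.6) on the sphere, the first entry of the minimum defining $K_{H_n}(\omega_n,y)$ is eventually at least a positive multiple of $h_n(\omega_n)$. The second entry stays bounded away from zero, and $h_n(\omega_n)$ is bounded. Hence $\liminf\widetilde K_n(y)>0$. By (S.7) and reflection, $f$ is $H$-symmetric on $B(\omega,t_*)$.

If $\omega\notin\Gamma$, then $f$ equals the same constant almost everywhere near $\omega$ and near $\omega^H$. This contradicts $f(\omega_n)>f(\omega_n')$, because these are Lebesgue points. So $\omega\in Z$.

Otherwise $\Omega=\mathbb R^k$ and $|\omega_n|\to\infty$. Both $|\omega_n|-|\omega_n'|$ and $|\omega_n'|-t(\omega_n')$ are bounded. We may therefore assume that
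$$
\omega_n/|\omega_n|\to\theta,\qquad |\omega_n|-t(\omega_n')\to q .
$$
Since $\langle\theta,\nu\rangle\ge0$, the open convex set $W=\{y\in H:\langle y,\theta\rangle>q\}$ has infinite volume. Fix $y\in W$. After multiplication by $(1+|\omega_n|)/h_n(\omega_n)$, the first entry of the minimum tends to $2h(y)>0$, by (S.3). The second entry tends to $\langle y,\theta\rangle-q>0$, and the multiplier is bounded away from zero. By (S.7), $f$ is $H$-symmetric on $W$.

Now $f(\omega_n)>0$ and $R(\omega_n)\to\infty$, so (3) gives $f>0$ on $G$. A positive integrable function cannot be constant on $W$. As $W$ is connected, it meets $\Gamma$, and again $Z\ne\emptyset$.

*Step 2: $Z$ is self-contained.* It suffices to show that each $\omega\in Z$ satisfies
$$
t(\omega)=t(\omega^H),\qquad f\text{ is $H$-symmetric on }B(\omega,t(\omega)). \tag{S.8}
$$
Let $\omega\in Z\cap H$, and suppose $R(\omega)>R(\omega^H)$. For a small ball $N$ about $\omega$, every value of $R$ on $N$ exceeds every value on $N^H$. By (3) and local symmetry,
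$$
\operatorname*{ess\,sup}_Nf\le\operatorname*{ess\,inf}_{N^H}f=\operatorname*{ess\,inf}_Nf .
$$
This contradicts $\omega\in\Gamma$. Thus $R(\omega)=R(\omega^H)$, and Lemma S.1 gives (S.8) at $\omega$ and at $\omega^H$.

A point of $Z\cap\partial H$ is a limit of points of $Z\cap H$. Otherwise $f$ would be constant on a small half-ball about it, and by symmetry on the whole ball. Continuity of $t$ gives (S.8) at such points too.

*Step 3: $h(o)=0$.* By Steps 1 and 2, $Z_0\subset Z$. Reflection preserves $Z$, distances, and the values of $t$ on $Z$. Hence $Z_0^H$ is also self-contained, so $Z_0\subset Z_0^H$ and therefore $Z_0=Z_0^H$. By (S.8), $U=U^H$ and $f$ is $H$-symmetric on $U$. The mean $m$ is then fixed by the reflection, so $h(o)=0$.

*Step 4: starting half-spaces.* On the sphere, an open hemisphere of probability zero is dominated and has $h(o)<0$.

In $\mathbb R^k$, fix $\nu$, let $c>0$, and take $\omega\in H$. Using $A=B(\omega,t(\omega))$ in the minimum in (2) at both points gives
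$$
\beta\{R(\omega)-R(\omega^H)\}\ge\int_A\big(|\omega-y|-|\omega^H-y|\big)f(y)\,dy .
$$
Multiply the difference of distances by $(1+|\omega|)/h(\omega)$. The result is nonnegative for $y\notin H$. It is at least $2c/3$ for $|y|\le c/2$, by (S.3) and the inequalities $|\omega^H|\le|\omega|$ and $c\le|\omega|$. For $y\in H$ it is at least $-2(1+2|y|)$, by (S.5). The normalized integral is therefore at least
$$
\tfrac{2c}3\{\beta-\mathbb P(|Y|>c/2)\}-2(1+2\mathbb E|Y|).
$$
This is positive for large $c$ and does not depend on $\omega$. By (3), $H$ is dominated for all large $c$.

*Step 5: conclusion.* Among the half-spaces with $h(o)<0$, the dominated ones form a closed set, by $L^1$ continuity. They form an open set by Step 3. On the sphere, the family with $h(o)<0$ is connected. In $\mathbb R^k$ it is connected for each fixed $\nu$. By Step 4, all its members are dominated.

For Lebesgue points with $d(\omega,o)>d(\omega',o)$, the half-space containing $\omega$ and bisecting the pair now gives $f(\omega)\le f(\omega')$. So $f$ is spherical. ∎

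*Part 2.* Under Assumption 1, $\Gamma$ is nonempty. If it is connected, it is the only nonempty self-contained set. Proposition 1 and Lemma S.2 apply.

*Part 3.* Here $\Gamma$ is the support. If it were unbounded, (S.2) and (3) would give $f>0$ on $G$, and part 2 would make $f$ spherical. So $\Gamma$ is compact.

Chains with steps shorter than $t_*$ divide $\Gamma$ into finitely many classes, and each self-contained set is a union of classes. By Lemma S.2, $Z_0=\emptyset$. There are therefore at least two disjoint minimal nonempty self-contained sets. Let $Z$ be any one of them. It contains $\Gamma\cap B(\omega,t(\omega))$ for $\omega\in Z$, so $P(Z)\ge\beta$.

Let $R_Z$ be the ELR of $f_Z=f\,\mathbb I_Z/P(Z)$ at level $\beta/P(Z)$. By (2), $R_Z\ge R$ everywhere. On $Z$, the two ELRs agree, as do their radius functions. By minimality, $Z$ is the only nonempty self-contained set for $f_Z$.

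We check (3) for $f_Z$. Let $\omega,\omega'\in G$ satisfy $f_Z(\omega)>f_Z(\omega')$, so that $\omega\in Z$. If $f(\omega)>f(\omega')$, then $R_Z(\omega)=R(\omega)<R(\omega')\le R_Z(\omega')$.

Otherwise $\omega'\in\Gamma\setminus Z$. Let $y\in Z$ be nearest to $\omega'$, and note that $d(\omega',y)\ge t(y)$. The open set $B(\omega',d(\omega',y))\cap B(y,t(y))$ misses the support and has $y$ in its closure. By (3) and continuity, $R(\omega)\le R(y)$. Hence
$$
R_Z(\omega)\le R(y)\le t(y)\le d(\omega',y)<R_Z(\omega').
$$
Lemma S.2 shows that $f_Z$ is spherical. Its support $Z$ is a closed ball that is open and closed in $\Gamma$, and thus a connected component. ∎

### S.4 Proof of Theorem 4

Take $\mu=0$ and $\Sigma$ diagonal. Strict convexity and integrability make $g$ positive and strictly decreasing. If $\sigma_1=\sigma_k$, Theorem 3 gives efficiency.

Suppose $\sigma_1>\sigma_k$ and $\mathcal E_\beta(\alpha)=0$. By (S.1) and continuity, $R$ is constant on an ellipsoid $\{|\Sigma^{-1/2}\omega|=s\}$ with $s>0$. Put $q(z)=|\Sigma^{1/2}z|$ and
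$$
g_i(z)=\tfrac12\big\{g(|z|^2+s^2+2sz_i)+g(|z|^2+s^2-2sz_i)\big\}.
$$
Then $F(s\sigma_ie_i,r)=\int\mathbb I\{q(z)<r\}g_i(z)\,dz$. Let $z'$ be $z$ with coordinates $1$ and $k$ exchanged. We obtain
$$
F(s\sigma_ke_k,r)-F(s\sigma_1e_1,r)=\int_{|z_1|>|z_k|}(g_1-g_k)(z)\big[\mathbb I\{q(z')<r\}-\mathbb I\{q(z)<r\}\big]\,dz .
$$
On the region of integration, $q(z')<q(z)$, and strict convexity gives $g_1>g_k$. The difference is therefore positive for every $r>0$. By (2), $R(s\sigma_ke_k)<R(s\sigma_1e_1)$, a contradiction.

For the ratio, note that $L^*(\alpha)=V_ks^k\prod_i\sigma_i$, where $s$ is the $(1-\alpha)$-quantile of $|Z|$. By (S.2) and $|Y|\le\sigma_1|Z|$, the ELR set lies in a ball of radius $C_0\sigma_1$. This proves the upper bound.

For the lower bound, choose $u>0$ with $\mathbb P(|Z_1|\le u)<\min(\beta,1-\alpha)$, and put $\omega=u\sigma_1e_1$. The half-spaces $\{\pm y_i>c\}$ with $c\ge0$ are dominated. By Lemma S.1, $R$ is nondecreasing in the absolute value of each coordinate. The set $\{R\le z_\alpha\}$ contains a point with $|y_1|>u\sigma_1$, so $z_\alpha\ge R(\omega)$. The choice of $u$ also gives $t(0)\ge u\sigma_1$.

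Apply (S.4) with $H=\{y_1>u\sigma_1/2\}$, for which $\omega^H=0$. On $\Sigma^{1/2}B(ue_1,u/4)$ we have $K_H(\omega,\cdot)\ge u\sigma_1/2$. Thus
$$
z_\alpha-R(0)\ge\frac{u\sigma_1}{2\beta}\big\{\mathbb P(|Z|<u/4)-\mathbb P(|Z-ue_1|<u/4)\big\}=:c_0\sigma_1,
$$
where $c_0>0$ does not depend on $\Sigma$. Since $R$ is 1-Lipschitz, the ELR set contains $B(0,c_0\sigma_1)$. ∎

### S.5 Proofs of Theorem 5 and Corollary 6

We use two classical results. First, a compact connected embedded smooth hypersurface in $\mathbb R^k$, without boundary and of constant mean curvature, is a sphere (Alexandrov, 1962). Second, for smooth $g$, two smooth solutions of $\Delta f=g(f)$ with the same values and normal derivatives on a hypersurface agree near it. This follows from unique continuation (Aronszajn, 1957).

*Proof of Theorem 5.* Put $\rho=(\beta/V_k)^{1/k}$. Fix $\lambda\in I$ and $\delta>0$ with $[\lambda-2\delta,\lambda+2\delta]\subset I$. Let $N=\{|f-\lambda|\le\delta\}$, a compact set.

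*Step 1: localization.* Define $\tilde f=[k\rho/\{(k+1)R\}]^k$. Given $\eta>0$, uniform continuity provides $r_0$ such that $|F(\omega,r)/(V_kr^k)-f(\omega)|\le\eta$ for all $\omega$ and all $r\le r_0$. If $\beta\le\eta V_kr_0^k$, then (2) gives $\tilde f\le f+\eta$ everywhere, and $\tilde f\ge f-\eta$ where $f\ge2\eta$. Hence
$$
\sup_{\mathbb R^k}|\tilde f-f|\to0\qquad(\beta\to0). \tag{S.9}
$$
The ELR set is a superlevel set of $\tilde f$. Its threshold at coverage $1-\alpha_\lambda$ tends to $\lambda$, because $\alpha_\lambda$ is strictly increasing on $I$. For small $\beta$, the function $\phi=\phi_{\alpha_\lambda}$ therefore equals $\mathbb I\{f\ge\lambda\}$ outside $N$.

*Step 2: expansion of the score.* Uniformly on $N$, Taylor's formula gives
$$
F(\omega,r)=V_kr^k\{f+c_1r^2\Delta f+c_2r^4\Delta^2f+O(r^6)\},
$$
where $c_1=1/\{2(k+2)\}$ and $c_2=1/\{8(k+2)(k+4)\}$. Also $t=O(\rho)$ on $N$. Substituting $r=\rho s$ in (2) gives
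$$
R/\rho=J(f,\,c_1\rho^2\Delta f,\,c_2\rho^4\Delta^2f)+O(\rho^6).
$$
Here $J(a_0,a_1,a_2)$ is the integral of $1-\sum_{i=0}^2a_is^{k+2i}$ from $0$ to its first positive zero. Near $(a_0,0,0)$ with $a_0>0$, this zero is simple. So $J$ is smooth there, and
$$
\partial_iJ(a_0,0,0)=-\frac{a_0^{-(k+2i+1)/k}}{k+2i+1}.
$$

For $j=1$, put $\Psi(a)=J(a,0,0)$. For $j=2$, the condition $D_1\equiv0$ means that $\Delta f=g(f)$ on $f^{-1}(I)$. The function $g$ is smooth because $\nabla f\ne0$ there. In this case put $\Psi(a)=J(a,c_1\rho^2g(a),0)$.

In both cases, $\Psi'(a)=\partial_0J(a,0,0)+O(\rho^2)<0$ for $|a-\lambda|\le2\delta$ and small $\beta$. Moreover,
$$
R/\rho=\Psi(f)+c_j\rho^{2j}\,\partial_jJ(f,0,0)\,\Delta^jf+O(\rho^{2j+2}).
$$
With $\varepsilon=\rho^{2j}$ and $u=\kappa_jf^{-2j/k}\Delta^jf$, it follows that
$$
\Psi^{-1}(R/\rho)=f+\varepsilon u+o(\varepsilon)\quad\text{uniformly on }N. \tag{S.10}
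$$

*Step 3: expansion of the volume.* On $N$, the function $\phi$ thresholds (S.10). Since $\phi$ and $\{f\ge\lambda\}$ have equal coverage, the threshold is $\lambda+\varepsilon m$ with $m=O(1)$.

The flow of $\nabla f/|\nabla f|^2$ gives coordinates $(y,s)$ on $N$, where $y\in\{f=\lambda\}$ and $s=f-\lambda$. The volume element is $\{1+O(s)\}\,ds\,d\mu(y)$, with $d\mu=d\mathcal H^{k-1}/|\nabla f|$. In these coordinates, $\phi$ changes from $0$ to $1$ within $o(\varepsilon)$ of $s=\varepsilon\{m-u(y)\}$, uniformly in $y$. Equal coverage gives $\int(m-u)\,d\mu=o(1)$. Identity (S.1) gives
$$
\lambda\,\mathcal E_\beta(\alpha_\lambda)=\frac{\varepsilon^2}2\int(m-u)^2\,d\mu+o(\varepsilon^2).
$$
Together these prove (4).

*Step 4: classification.* Each of (a) and (b) makes $\Delta f$ and $\Delta^2f$ functions of $f$, so $D_1\equiv D_2\equiv0$. Conversely, suppose both vanish on $I$. Then $\Delta f=g(f)$, and
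$$
\Delta^2f=g'(f)g(f)+g''(f)|\nabla f|^2
$$
is a function of $f$. If $g''\equiv0$, then (a) holds. Otherwise $|\nabla f|=v(f)$ on $f^{-1}(I')$, for some open interval $I'\subset I$ and some smooth $v>0$.

Let $k=1$. Two components of $f^{-1}(I)$ can be aligned, by a translation or reflection, so that $f$ and $f'$ agree at one point. Uniqueness for $f''=g(f)$ gives (b), with $o_i$ the endpoint at which $f$ is larger.

Let $k\ge2$ and $\lambda'\in I'$. On $\{f=\lambda'\}$,
$$
\operatorname{div}(-\nabla f/|\nabla f|)=v'(\lambda')-g(\lambda')/v(\lambda').
$$
All components of this contour thus have the same constant signed mean curvature, and are spheres. At a point of the contour farthest from the origin, $-\nabla f$ points outward. The spheres therefore have a common radius and a common negative outward derivative of $f$. Call their centers $o_i$.

Consider the levels in $I$ whose contour consists of spheres about these centers, with a common radius and a common negative outward derivative. This set of levels is nonempty. It is closed in $I$, because the flow in Step 3 carries contours onto contours. It is open, because near each such sphere $f$ agrees with the radial solution of $p''+(k-1)p'/r=g(p)$ having the same initial data. The set is therefore all of $I$, and (b) holds.

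*Step 5: zero loss.* Suppose $\Delta f=af+b$ on $B(\omega,r)$. The mean $M(s)$ of $f$ over the sphere of radius $s$ about $\omega$ is the unique regular solution of
$$
M''+(k-1)M'/s=aM+b,\qquad M(0)=f(\omega).
$$
Hence
$$
F(\omega,r)=f(\omega)A_0(r)+bA_1(r), \tag{S.11}
$$
where $A_0,A_1$ depend only on $a$ and $k$, and $A_0(r)>0$ for small $r$. For $a>0$, testing with $e^{\sqrt a\,y_1}$ gives $A_0(r)=\int_{|y|<r}e^{\sqrt a\,y_1}\,dy$.

In case (b), for $\omega\in N$ and small $r$, the quantity $F(\omega,r)$ depends only on $|\omega-o_i|$ and is strictly decreasing in it. Indeed, translating a small ball outward increases the distance of each of its points from $o_i$.

In either case, (2) shows that $R$ is a strictly decreasing function of $f$ on $N$ for small $\beta$. By Step 1 and equal coverage, $\phi=\mathbb I\{f\ge\lambda\}$ almost everywhere. ∎

*Proof of Corollary 6.* Assume statement 1. For small $\lambda_0$, the interval $I=(0,\lambda_0)$ contains no critical value, and (4) gives $D_1\equiv D_2\equiv0$ on it. The set $f^{-1}(I)$ contains the exterior of a ball. In case (b), $f$ is radial and decreasing there; for $k=1$ the two tails are mirror images.

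In case (a), integrating against translates of a test function that move to infinity gives $b=0$. Suppose $a\le0$, and let $M(r)$ be the spherical mean of $f$ about the origin. Then $r^{k-1}M'(r)$ is eventually nonincreasing. It is eventually negative, since $M>0$ and $M\to0$. Thus $M(r)\ge c\int_r^\infty s^{1-k}\,ds$ for large $r$, which contradicts integrability. So $a>0$.

Conversely, suppose statement 2 holds outside $B(o,r_0)$, where $o$ is the center in the radial case. Enlarge $r_0$ so that this ball contains all critical points. For $|\omega-o|\ge r_0+1$, the ball $B(\omega,|\omega-o|-r_0)$ avoids $B(o,r_0)$ and contains a unit ball lying in $B(o,r_0+2)$. Its probability is therefore bounded below uniformly in $\omega$.

For small $\beta$, the argument of Step 5 then shows that $R$ is a strictly decreasing function of $f$ on $\{|\omega-o|\ge r_0+1\}$. Put $3\lambda_1=\inf_{B(o,r_0+1)}f$. By (S.9), for small $\beta$, every point with $f\le\lambda_1$ has larger $R$ than every point of $B(o,r_0+1)$. Hence $\{f>\lambda\}$ is a sublevel set of $R$ for all $\lambda\le\lambda_1$. These sets realize every sufficiently small $\alpha$. ∎

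### S.6 Verification of the examples

*Setting 1.* Away from the mixture centers, $f$ is positive and analytic and satisfies $\Delta f=f$. It tends to infinity at each center. Fix $\delta>0$, let $\lambda_1$ be the infimum of $f$ within distance $2\delta$ of the centers, and take $\beta\le\lambda_1V_k\delta^k$. With $A_0$ from (S.11) for $a=1$, the function
$$
\Psi(\lambda)=\frac1\beta\int_0^\infty\{\beta-\lambda A_0(r)\}_+\,dr
$$
is strictly decreasing.

Suppose the nearest center is at distance $r\ge\delta$ from $\omega$. Then $B(\omega,r)$ contains a ball of radius $\delta$ touching that center, so it has probability at least $\beta$. By (S.11), $R(\omega)=\Psi\{f(\omega)\}$.

Suppose instead that $\omega$ is within $\delta$ of a center, and let $\lambda\le\lambda_1e^{-\delta}$. For $r\le\delta$, we have $F(\omega,r)\ge\lambda_1V_kr^k\ge\lambda A_0(r)$. Also $F(\omega,\delta)\ge\beta$. So $R(\omega)\le\Psi(\lambda)$ and $f(\omega)\ge\lambda$.

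Thus $\{f\ge\lambda\}=\{R\le\Psi(\lambda)\}$ for every $\lambda\le\lambda_1e^{-\delta}$. The contours of $f$ have volume zero, and $\lambda_1\to\infty$ as $\delta\to0$. For small $\delta$, these sets therefore realize every coverage level in $[\varepsilon,1)$.

*Setting 2.* Within distance $3$ of $\pm v$, the nearest mass $\beta$ lies in the corresponding cluster. There $R$ is a translate of the ELR of $f_1$ at level $2\beta$, which satisfies (3) by the proof of Theorem 3, part 1. Elsewhere $f=0$ and $R>2$, while $R\le2$ on the support. So (3) holds.

*Setting 3.* The mean of $f$ over the points at distance $s$ from $\omega$ is $f(\omega)\cos^2s+\{\operatorname{tr}A-f(\omega)\}\sin^2s/k$. Hence $F(\omega,r)$ is an affine function of $f(\omega)$. Its slope is a positive multiple of
$$
\int_0^r\Big(\cos^2s-\frac{\sin^2s}k\Big)\sin^{k-1}s\,ds=\frac{\sin^kr\cos r}{k},
$$
which is positive for $0<r<\pi/2$. Antipodal symmetry gives $F(\omega,\pi/2)=1/2$. By (2), $R$ is a strictly decreasing function of $f$ for $\beta\le1/2$. The proof of Proposition 1, which does not use the hemisphere condition, gives efficiency. ∎

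## References

Alexandrov, A. D. (1962). A characteristic property of spheres. *Ann. Mat. Pura Appl.* 58, 303–315.

Aronszajn, N. (1957). A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.* 36, 235–249.

Brécheteau, C. (2019). A statistical test of isomorphism between metric-measure spaces using the distance-to-a-measure signature. *Electron. J. Stat.* 13, 795–849.

Bucur, D. and Fragalà, I. (2023). Rigidity for measurable sets. *Adv. Math.* 414.

Carrillo, J. A., Hittmeir, S., Volzone, B. and Yao, Y. (2019). Nonlinear aggregation-diffusion equations: radial symmetry and long time asymptotics. *Invent. Math.* 218, 889–977.

Chazal, F., Cohen-Steiner, D. and Mérigot, Q. (2011). Geometric inference for probability measures. *Found. Comput. Math.* 11, 733–751.

Chen, W., Li, C. and Ou, B. (2006). Classification of solutions for an integral equation. *Comm. Pure Appl. Math.* 59, 330–343.

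Cholaquidis, A., Joly, E. and Moreno, L. (2026). Conformal robust set estimation. arXiv:2604.18441.

Gidas, B., Ni, W.-M. and Nirenberg, L. (1979). Symmetry and related properties via the maximum principle. *Comm. Math. Phys.* 68, 209–243.

Izbicki, R., Shimizu, G. and Stern, R. B. (2022). CD-split and HPD-split: efficient conformal regions in high dimensions. *J. Mach. Learn. Res.* 23.

Lei, J., Robins, J. and Wasserman, L. (2013). Distribution-free prediction sets. *J. Amer. Statist. Assoc.* 108, 278–287.

Mack, Y. P. and Rosenblatt, M. (1979). Multivariate k-nearest neighbor density estimates. *J. Multivariate Anal.* 9, 1–15.

Mathew, T. and Nordström, K. (1997). Inequalities for the probability content of a rotated ellipse and related stochastic domination results. *Ann. Appl. Probab.* 7, 1106–1117.

Molchanov, I. and Nagy, S. (2026). Depth based on translates of a convex body: geometry, floating bodies, and empirical theory. arXiv:2610.26108.

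Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.

Qiu, R., Yao, F. and Yu, Z. (2026). Metric conformal prediction via the conditional expected local radius. arXiv:2610.31336.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2, 21–41.

Sakaguchi, S. (1999). When are the spatial level surfaces of solutions of diffusion equations invariant with respect to the time variable? *J. Anal. Math.* 78, 219–243.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World.* Springer.
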